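\documentclass[aps,prl,twocolumn,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\head}[1]{\medskip\noindent\emph{#1}---}

\begin{document}

\title{A Short Proof that Quantum Fisher Information Determines\\
the Coherence Cost of Finite-Dimensional Periodic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The coherence cost of a quantum state is the least rate at which two-level clocks must be spent to prepare many copies of it by operations that respect time-translation symmetry. Marvian showed that, for every finite-dimensional system with periodic dynamics, this cost is proportional to the quantum Fisher information. We give a short proof of this theorem, in the same generality, from textbook properties of the fidelity and elementary Fourier analysis. The protocol prepares one purification of the target and discards the purifying system. The purification of least energy variance is in general not periodic. We show that any number of copies of it become periodic after a correction to the auxiliary Hamiltonian whose norm is bounded independently of that number. The convex-roof formula, typical sequences, Poisson approximation and quantum local asymptotic normality are then not needed. The proof also shows that the optimal rate is attained.
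\end{abstract}

\maketitle

Resource theories describe thermodynamic processes by fixing a class of free operations and asking which transformations they permit \cite{Brandao}. In this description a supply of work does not suffice to prepare an arbitrary state, because superpositions of different energies must be drawn from a source that already contains them \cite{LJR}. Once work is free, the restriction that remains is a symmetry. A channel $\mathcal E$ is called time-translation invariant (TI) if
\begin{equation}\label{eq:TI}
\mathcal E\big(e^{-iH_{\rm in}t}Xe^{iH_{\rm in}t}\big)
=e^{-iH_{\rm out}t}\,\mathcal E(X)\,e^{iH_{\rm out}t}
\end{equation}
for all operators $X$ and times $t$, where $H_{\rm in}$ and $H_{\rm out}$ are the Hamiltonians of its input and output. These are the operations available to a party with no access to the reference clock \cite{BRS}.

Marvian \cite{Marvian} determined how many synchronized two-level clocks such a party needs per copy of a given state. For a finite-dimensional system with periodic dynamics, pure or mixed, the answer is the quantum Fisher information (QFI) of the state divided by that of one clock.

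This Letter gives a simpler proof of that theorem. The most direct protocol is to prepare a purification with the same QFI as the target and then discard the purifying system. Reference~\cite{Marvian} considers this protocol and sets it aside, because the purification is generally not periodic. We show that the obstacle disappears if the purifying systems of all the copies are treated as one system, whose energy levels are moved by a bounded amount. Preparing the mixed state then becomes a single conversion between two pure states. The limit theorem needed for this conversion follows from the monotonicity of fidelity, which is also the basis of the converse.

\head{Quantum Fisher information and fidelity}All Hilbert spaces are finite dimensional. For a state $\rho$ with Hamiltonian $H$, write $\rho_t=e^{-iHt}\rho e^{iHt}$. We say that $\rho$ has period $\tau$ if $\tau=\inf\{t>0:\rho_t=\rho\}$ and $0<\tau<\infty$. No further condition is placed on the spectrum of $H$, or on the rank or degeneracy of $\rho$. The Hamiltonian of $m$ copies is the sum $H^{(m)}$ of the $m$ individual Hamiltonians.

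Let $\{\ket j\}$ be an orthonormal eigenbasis of $\rho$ with eigenvalues $p_j$, and put $H_{jk}=\bra jH\ket k$. The QFI is
\begin{equation}\label{eq:QFI}
F_H(\rho)=2\sum_{j,k:\ p_j+p_k>0}\frac{(p_j-p_k)^2}{p_j+p_k}\,|H_{jk}|^2 .
\end{equation}
It vanishes only if $[\rho,H]=0$, so it is positive for every state with a period.

Errors are measured by $D(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$. We use the following textbook properties of the fidelity $f(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$ \cite{NC}. (\textbf{i}) It is unitarily invariant and multiplicative under tensor products, and $f(\rho,\phi)^2=\bra\phi\rho\ket\phi$ for pure $\phi$. (\textbf{ii}) It does not decrease when the same channel is applied to both states. (\textbf{iii}) It satisfies $1-f\le D\le\sqrt{1-f^2}$. (\textbf{iv}) The angle $\arccos f$ is a metric.

We write $f_\rho(t)=f(\rho,\rho_t)$. Its expansion at $t=0$ is standard \cite{Hubner,BC}.

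\begin{lemma}\label{lem:fid}
For every state $\rho$ and Hamiltonian $H$,
\begin{equation}
f_\rho(t)=1-\tfrac18F_H(\rho)\,t^2+O(|t|^3)\qquad(t\to0).
\end{equation}
\end{lemma}

\noindent A proof of a few lines, valid for any rank, is given in the Supplementary Material.

\head{Coherence cost}A c-bit with period $\tau$ is a qubit with state $\ket\Theta=(\ket0+\ket1)/\sqrt2$ and Hamiltonian $\pi\sigma_z/\tau$. Its QFI is $(2\pi/\tau)^2$. For two sequences of states, write $\alpha_n\xrightarrow{\rm TI}\beta_n$ if there are TI channels $\mathcal E_n$ with $D(\mathcal E_n(\alpha_n),\beta_n)\to0$. The coherence cost of a state $\rho$ with period $\tau$ is
\begin{equation}
C^{\rm TI}_c(\rho)=\inf\big\{R>0:\ \Theta^{\otimes\lceil Rn\rceil}\xrightarrow{\rm TI}\rho^{\otimes n}\big\}.
\end{equation}

\begin{theorem}[Marvian \cite{Marvian}]\label{thm:cost}
If a state $\rho$ of a finite-dimensional system has period $\tau$ under the Hamiltonian $H$, then
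\begin{equation}
C^{\rm TI}_c(\rho)=\Big(\frac{\tau}{2\pi}\Big)^2F_H(\rho).
\end{equation}
\end{theorem}

\noindent A stationary state can be prepared by a constant TI channel, so its cost and its QFI are both zero. The proof takes no extra work if the c-bit is replaced by any pure state with the same period, and we give it in that form.

\begin{theorem}\label{thm:conv}
Consider two finite-dimensional systems, one with a pure state $\psi$ and Hamiltonian $K$, the other with a state $\rho$ and Hamiltonian $H$. Suppose that both have period $\tau$, and let $a,b>0$. Then
\begin{equation}
\psi^{\otimes\lceil an\rceil}\xrightarrow{\rm TI}\rho^{\otimes\lceil bn\rceil}
\quad\Longleftrightarrow\quad aF_K(\psi)\ge bF_H(\rho).
\end{equation}
The implication from left to right also holds for mixed inputs, and without any assumption of periodicity.
\end{theorem}

Theorem~\ref{thm:cost} follows by taking $\psi=\Theta$, $a=R$ and $b=1$, and we see that the infimum is attained. Taking $a=1$ gives the pure-state conversion theorem of Ref.~\cite{Marvian}, as well as its general upper bound on conversion rates.

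Most of the work in the original proof lies in achievability, which is established in three stages. First, pure states are converted using a translated Poisson approximation theorem \cite{Barbour}, a bound on the distance between Poisson laws, and an argument with B\'ezout's identity. Second, the target is decomposed into an ensemble attaining the convex-roof formula for QFI \cite{TP,Yu}, and this ensemble is refined to make its members periodic. Third, typical sequences of these members are prepared by a conversion lemma for products of different pure states.

Two later derivations come from broader theories for compact Lie groups. Yamaguchi, Mitsuhashi, Shitara and Tajima \cite{YMST} combine typical sequences with an estimate-and-convert protocol based on quantum local asymptotic normality. Yamaguchi and Tajima \cite{YT26} find the rate between arbitrary mixed states, by extending local asymptotic normality to unitary models of any rank and characterizing conversions between Gaussian models. None of these tools is used below.

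The closest work to ours, apart from Ref.~\cite{Marvian} itself, is Ref.~\cite{YT23}. It expresses the cost of a general sequence of states as a smoothed and regularized optimization over purifications whose auxiliary Hamiltonians have integer spectrum. Our contribution is an explicit periodic purification (Lemma~\ref{lem:round}) and the use of fidelity to control its energy distribution (Lemma~\ref{lem:local}). To our knowledge these two steps have not been used for this problem before. The remaining steps are known and are credited where they occur.

\head{Purification in the single-copy regime}We choose the unit of time so that $\tau=2\pi$, and abbreviate $F=F_H(\rho)$. The unitary $U=e^{-2\pi iH}$ then commutes with $\rho$, so the eigenbasis of $\rho$ can be chosen with $U\ket j=u_j\ket j$.

Let $A$ be an auxiliary system with basis $\{\ket j:p_j>0\}$. We start from the optimal purification of Ref.~\cite{Marvian} (see also \cite{Uhlmann,Escher}),
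\begin{equation}\label{eq:pur}
\ket\Phi=\sum_{j}\sqrt{p_j}\,\ket{j,j},\quad
\bra kH_A\ket j=-\frac{2\sqrt{p_jp_k}}{p_j+p_k}H_{jk},
\end{equation}
with total Hamiltonian $G=H\otimes I+I\otimes H_A$. For all $j$, and all $k$ with $p_k>0$,
\begin{equation}
\bra{j,k}G\ket\Phi=\sqrt{p_k}\;\frac{p_k-p_j}{p_j+p_k}\,H_{jk}.
\end{equation}
The components with $j=k$ vanish, so $\bra\Phi G\ket\Phi=0$. Summing the squared moduli and symmetrizing in $j,k$ gives $\bra\Phi G^2\ket\Phi=F/4$. Hence
\begin{equation}\label{eq:chi}
\chi(t):=\bra\Phi e^{-iGt}\ket\Phi=1-\tfrac18Ft^2+O(|t|^3).
\end{equation}
This calculation does not use periodicity.

The state $\Phi$ need not be periodic. For the qubit with $H=\sigma_z/2$ and $\rho=(I+r\sigma_x)/2$, where $0<r<1$, it occupies the four energies $(\pm1\pm\sqrt{1-r^2})/2$. Their differences are incommensurate whenever $\sqrt{1-r^2}$ is irrational.

\head{Periodic purifications in the iid regime}After one period of $\rho$, the purification returns to itself up to a unitary on $A$, which is Uhlmann's holonomy \cite{Uhlmann}. For $m$ copies the mismatch is still a single unitary on the auxiliary systems. It therefore has a logarithm of bounded norm, however large $m$ is, and we can use this logarithm to cancel it.

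\begin{lemma}\label{lem:round}
Let $\rho$ have period $2\pi$. For every $m$ there is a Hermitian operator $\Delta_m$ on $A^{\otimes m}$, commuting with $H_A^{(m)}$ and satisfying $\|\Delta_m\|\le1$, such that $\ket\Phi^{\otimes m}$ occupies only integer energies of
\begin{equation}\label{eq:Gm}
G_m=H^{(m)}\otimes I+I\otimes\big(H_A^{(m)}+\Delta_m\big).
\end{equation}
\end{lemma}

\begin{proof}
Define $U_A\ket j=u_j\ket j$ on $A$, so that $(U\otimes I)\ket\Phi=(I\otimes U_A)\ket\Phi$. Since $U$ commutes with $H$, we have $H_{jk}=0$ whenever $u_j\ne u_k$. By Eq.~\eqref{eq:pur}, $U_A$ then commutes with $H_A$. So does the unitary $W=e^{-2\pi iH_A}U_A$, and
\begin{equation}
e^{-2\pi iG}\ket\Phi=(I\otimes W)\ket\Phi .
\end{equation}
Write $W^{\otimes m}=e^{2\pi i\Delta_m}$, with the spectrum of $\Delta_m$ in $[0,1)$. Being a function of $W^{\otimes m}$, the operator $\Delta_m$ commutes with $H_A^{(m)}$. Therefore
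\[
e^{-2\pi iG_m}\ket\Phi^{\otimes m}
=\big(I\otimes e^{-2\pi i\Delta_m}W^{\otimes m}\big)\ket\Phi^{\otimes m}
=\ket\Phi^{\otimes m},
\]
which says that all occupied energies are integers.
\end{proof}

When $H$ has integer spectrum, the construction simply rounds the total auxiliary energy up: $H_A^{(m)}+\Delta_m=\lceil H_A^{(m)}\rceil$. The correction may couple the auxiliary systems to one another, but it does not couple them to the target.

Let $P_m(E)$, for $E\in\mathbb Z$, be the energy distribution of $\ket\Phi^{\otimes m}$ under $G_m$.

\begin{lemma}\label{lem:local}
Let $\rho$ have period $2\pi$, let $b>0$ and put $m=\lceil bn\rceil$. Then for every real $x$,
\begin{equation}
\lim_{n\to\infty}\sqrt n\,P_m\big(\lfloor x\sqrt n\rfloor\big)=\gamma(x),
\end{equation}
where $\gamma$ is the Gaussian density with mean $0$ and variance $bF/4$.
\end{lemma}

\begin{proof}
We follow the Fourier proof of Gnedenko's local limit theorem \cite{Feller}. It needs two estimates on
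\[
\chi_m(t)=\bra\Phi^{\otimes m}e^{-iG_mt}\ket\Phi^{\otimes m}=\sum_EP_m(E)\,e^{-iEt}.
\]
First, $I\otimes\Delta_m$ commutes with $G^{(m)}$, so
\begin{equation}
|\chi_m(t)-\chi(t)^m|\le\|e^{-i\Delta_mt}-I\|\le|t| .
\end{equation}
By Eq.~\eqref{eq:chi}, it follows that $\chi_m(s/\sqrt n)\to e^{-bFs^2/8}$ for each $s$.

Second, $|\chi_m(t)|$ is the fidelity of two pure states which, by Eq.~\eqref{eq:Gm}, reduce to $\rho^{\otimes m}$ and $\rho_t^{\otimes m}$. Properties (i) and (ii) give $|\chi_m(t)|\le f_\rho(t)^m$. The function $(1-f_\rho(t))/t^2$ is continuous and positive for $0<|t|\le\pi$, because $\rho_t\ne\rho$ there. By Lemma~\ref{lem:fid} it tends to $F/8>0$ as $t\to0$. It is thus bounded below on this range by some $c>0$, and
\begin{equation}\label{eq:dom}
|\chi_m(t)|\le f_\rho(t)^m\le e^{-cmt^2}\qquad(|t|\le\pi).
\end{equation}

Now put $E=\lfloor x\sqrt n\rfloor$. Fourier inversion reads
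\begin{equation}
\sqrt n\,P_m(E)=\int_{-\pi\sqrt n}^{\pi\sqrt n}\frac{ds}{2\pi}\;e^{isE/\sqrt n}\,\chi_m(s/\sqrt n).
\end{equation}
The integrand tends to $e^{isx-bFs^2/8}$, and by Eq.~\eqref{eq:dom} its modulus is at most $e^{-cbs^2}$. By dominated convergence the integral tends to $\gamma(x)$.
\end{proof}

\head{Proof of Theorem \ref{thm:conv}}Put $l=\lceil an\rceil$ and $m=\lceil bn\rceil$.

\emph{Achievability.} Discarding input copies is a TI operation, so we may lower $a$ until $aF_K(\psi)=bF_H(\rho)$. Apply Lemmas~\ref{lem:round} and~\ref{lem:local} to $m$ copies of $\rho$, and also to $l$ copies of $\psi$. The auxiliary system of a pure state is one dimensional. For $\psi$, the Hamiltonian in Eq.~\eqref{eq:Gm} is therefore just $K^{(l)}$ plus a constant. We call it $K_l$, and note that the constant has no effect on Eq.~\eqref{eq:TI}. We obtain expansions over occupied integer energies,
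\begin{align*}
\ket\Phi^{\otimes m}&=\sum_E\sqrt{P_m(E)}\,\ket{v_E},\\
\ket\psi^{\otimes l}&=\sum_E\sqrt{Q_l(E)}\,\ket{w_E},
\end{align*}
where $\ket{v_E}$ and $\ket{w_E}$ are unit eigenvectors of $G_m$ and $K_l$, respectively, with eigenvalue $E$.

As in the theory of pure-state conversions \cite{SVC,GS,MS}, we match components of equal energy. Let $V=\sum_E\ket{v_E}\bra{w_E}$, summed over the energies that occur in both expansions. Then $G_mV=VK_l$, and $V^\dagger V$ is a projector commuting with $K_l$. Hence
\begin{equation}
\mathcal V(X)=VXV^\dagger+\Tr\big[(I-V^\dagger V)X\big]\,\omega,
\end{equation}
with $\omega$ the maximally mixed state, is a TI channel for the Hamiltonians $K^{(l)}$ and $G_m$. Since $G_m$ does not couple $A^{\otimes m}$ to the target, $\mathcal E_n=\Tr_{A^{\otimes m}}\circ\,\mathcal V$ is a TI channel for the original Hamiltonians $K^{(l)}$ and $H^{(m)}$.

By properties (i) and (ii),
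\begin{align}
f\big(\mathcal E_n(&\psi^{\otimes l}),\rho^{\otimes m}\big)
\ge\big|\bra\Phi^{\otimes m}V\ket\psi^{\otimes l}\big|\nonumber\\
&=\sum_E\sqrt{P_m(E)\,Q_l(E)}\nonumber\\
&=\int_{\mathbb R}\sqrt{n\,P_m(\lfloor x\sqrt n\rfloor)\,Q_l(\lfloor x\sqrt n\rfloor)}\;dx .
\end{align}
Because $aF_K(\psi)=bF_H(\rho)$, Lemma~\ref{lem:local} gives the same Gaussian $\gamma$ for both distributions, so the integrand tends to $\gamma(x)$. By Fatou's lemma the lower limit of the integral is at least $\int\gamma=1$. The fidelity therefore tends to one, and by (iii) the error tends to zero.

\emph{Converse.} This is the argument of Ref.~\cite{Marvian}, written in terms of the angle. Let $\sigma$ be any state with Hamiltonian $K$, and suppose that TI channels $\mathcal E_n$ achieve
\[
\epsilon_n=D\big(\mathcal E_n(\sigma^{\otimes l}),\rho^{\otimes m}\big)\to0 .
\]
By Eq.~\eqref{eq:TI}, also $D(\mathcal E_n(\sigma_t^{\otimes l}),\rho_t^{\otimes m})=\epsilon_n$ for every $t$. Apply the triangle inequality (iv) along the chain $\rho^{\otimes m}$, $\mathcal E_n(\sigma^{\otimes l})$, $\mathcal E_n(\sigma_t^{\otimes l})$, $\rho_t^{\otimes m}$. Bounding the middle step by (ii) and the outer steps by (iii), we get
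\begin{equation*}
\arccos\!\big[f_\rho(t)^m\big]\le\arccos\!\big[f_\sigma(t)^l\big]+2\arccos(1-\epsilon_n).
\end{equation*}
Set $t=1/\sqrt n$ and let $n\to\infty$. Lemma~\ref{lem:fid} gives $e^{-bF_H(\rho)/8}\ge e^{-aF_K(\sigma)/8}$, that is, $aF_K(\sigma)\ge bF_H(\rho)$. This proves Theorem~\ref{thm:conv}, and with it Theorem~\ref{thm:cost}.\hfill$\square$

\head{Conclusion}For finite-dimensional periodic systems, the coherence cost can be read off from a purification whose energy variance is one quarter of the QFI. Making $m$ copies of this purification periodic moves their energy by at most $2\pi/\tau$, which is negligible beside fluctuations of order $\sqrt m$. Pure and mixed targets are then handled by the same argument. The argument as given provides no explicit bound on the decay of the error, and its achievability part requires a pure input. Both of these questions are treated by the more general methods of Ref.~\cite{YT26}.

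\onecolumngrid
\bigskip
\begin{center}
{\large Supplementary Material}\\[6pt]
\textbf{Quantum Fisher information as the curvature of fidelity (Proof of Lemma \ref{lem:fid})}
\end{center}

Write $F=F_H(\rho)$. The vectors $\ket\Phi$ and $e^{-iGt}\ket\Phi$ purify $\rho$ and $\rho_t$, so $f_\rho(t)\ge|\chi(t)|$ by property (ii). Equation~\eqref{eq:chi} was obtained by direct calculation and holds for every state. It gives $f_\rho(t)\ge1-Ft^2/8+O(|t|^3)$.

For the upper bound, let $L$ be the symmetric logarithmic derivative, that is, the Hermitian matrix
\[
L_{jk}=2i\,\frac{p_j-p_k}{p_j+p_k}\,H_{jk},
\]
with $L_{jk}=0$ when $p_j=p_k=0$. The derivative $\dot\rho=-i[H,\rho]$ has entries $i(p_j-p_k)H_{jk}$. Comparison with Eq.~\eqref{eq:QFI} shows that
\[
\Tr(\rho L)=0,\qquad \Tr(\rho L^2)=\Tr(\dot\rho L)=F .
\]
We now use the easy half of Alberti's variational formula \cite{Alberti}. Apply the Cauchy--Schwarz inequality $\|XY\|_1\le\|X\|_2\|Y\|_2$ to $X=\sqrt\rho\,e^{tL/4}$ and $Y=e^{-tL/4}\sqrt{\rho_t}$, and expand in $t$:
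\[
f_\rho(t)^2\le\Tr\big(\rho\,e^{tL/2}\big)\,\Tr\big(\rho_t\,e^{-tL/2}\big)
=\Big(1+\frac{Ft^2}{8}\Big)\Big(1-\frac{Ft^2}{2}+\frac{Ft^2}{8}\Big)+O(|t|^3)
=1-\frac{Ft^2}{4}+O(|t|^3).
\]
Taking the square root completes the proof.\hfill$\square$

\end{document}
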